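\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Short Proofs and a Correction for Group Learning in a Broadcast Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the group learning model of Liu and Liu, in which each of $M$ users repeatedly selects $K$ of $N$ options, earns rewards with unknown user-specific means, and sees what the others do. Their paper states two regret bounds of the form $C\sum_j \log T/\Delta^i_j+\text{const}$: one with $C=8/M$ when rewards are shared, and one with $C=6+\epsilon$ when only decisions are shared. We treat both using Hoeffding's inequality and one deterministic counting lemma.

For shared decisions we prove the original theorems, for the original algorithms, with the better constant $4+\epsilon$. The theorems for shared rewards are false as stated: the proposed index can have linear regret. Under uniform preferences we therefore change the index, and prove the claimed inequality with $(4+\epsilon)/M$ in place of $8/M$. Under diverse preferences no algorithm satisfies that inequality once $M\ge17$.
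\end{abstract}

\section{Introduction}

We consider $M$ users who face the same $N$ options. In every round each user selects $K$ of them and collects random rewards. The means are unknown and vary from user to user, so each user has a multi-armed bandit problem of its own \cite{LR,ACF}. Liu and Liu \cite{LL} asked how much a user gains by listening to the others. They proposed variants of the UCB index for users with uniform or diverse preferences, who broadcast either their rewards (full information) or only their decisions (partial information).

Our aim is a short proof of their regret bounds. For partial information we achieve this at full strength. For full information the theorem cannot be proved as written, because it is false. We give a counterexample and then prove the same inequality, under uniform preferences, for a different index. The table lists the coefficient of $\sum_j\log T/\Delta^i_j$ in each case.

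\begin{center}
\begin{tabular}{lll}
\hline
Case & Stated in \cite{LL} & Proved here\\
\hline
U\_FULL & $8/M$ (Thm.\ III.2) & false; $(4+\epsilon)/M$ for a corrected index\\
U\_PART & $6+\epsilon$ (Thm.\ III.3) & $4+\epsilon$, same algorithm\\
D\_FULL & $8/M$ (Thm.\ IV.2) & false; unattainable for $M\ge17$\\
D\_PART & $6+\epsilon$ (Thm.\ IV.4) & $4+\epsilon$, same algorithm\\
\hline
\end{tabular}
\end{center}

All the upper bounds come from one observation. Once the indices of the best options are no longer too low, selecting a poor option that has already been sampled $s$ times costs at most about $\sqrt{2\log T/s}$. We add up these costs along each sample path. This removes the triple sum over times and sample sizes in \cite{LL}, the convergence analysis of the group frequencies, and the use of classification errors in the regret bound. The corrected index needs no estimate of the distortion between users.

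The ingredients have precedents. The closest analysis is that of Kveton et al.\ \cite{K}, from whom we take the pairing of wrongly selected with wrongly omitted options. They treat unperturbed UCB using a sampling threshold for each pair and a telescoping sum over gaps. Their coefficient is $16$, too large for the theorems above. We replace the thresholds and the telescoping by the familiar sum $\sum s^{-1/2}$, used for a similar purpose in \cite{WC}. Allowing a small slack in the mean, so that the union bound over sample sizes converges, follows the single-play analysis in \cite[Ch.~8]{LS}. Asymptotically optimal constants for multiple plays are known for a different, Kullback--Leibler index \cite{TP}.

Among results for groups, gains from pooling samples are well known when users have identical reward distributions, see e.g.\ \cite{KJG,Y}. Here the distributions differ. Lupu et al.\ \cite{LDP} already let the exploration bonus depend on observed actions. The pattern in which one user finds the best option and the rest follow after a random time appears in gossip algorithms \cite{SGS,CSGS}. Our counterexample uses the usual failure of greedy play after unlucky first samples, see e.g.\ \cite{BHSS}. Liu and Liu returned to their model in \cite{LL2}; our claims concern only the statements in \cite{LL}.

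Section~\ref{model} fixes notation. Section~\ref{uniform} deals with uniform preferences and Section~\ref{diverse} with diverse ones. Section~\ref{concl} sums up, and the appendices contain the proofs.

\section{Problem formulation and system model}\label{model}

The users are $\mathcal U=\{1,\dots,M\}$, the options are $\Omega=\{1,\dots,N\}$, and $1\le K<N$. The $s$th selection of option $j$ by user $i$ pays $X^i_{j,s}$. For fixed $i,j$ these rewards are IID with mean $\mu^i_j$, and each is independent of the rounds before it is drawn. Write $\bar X^i_{j,s}$ for the average of the first $s$ of them.

Rewards lie in $[0,1]$, and the reward arrays of different users are independent. Both conventions are implicit in \cite{LL}, whose proofs apply Hoeffding's bound for $[0,1]$ variables to individual and to pooled samples. Our partial information results do not use independence between users.

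Each user's $N$ means are distinct. The $K$ options with the largest means form the set $N^i_K$ and are called \emph{good} for user $i$. The others form $\overline N^i_K$ and are called \emph{bad}. Preferences are \emph{uniform} if all users rank the options alike. They are \emph{diverse} if the users fall into groups with different good sets. For bad $j$ let $\Delta^i_j=\min_{l\in N^i_K}\mu^i_l-\mu^i_j$, and put
\[
H^i=\sum_{j\in\overline N^i_K}\frac1{\Delta^i_j},\qquad
\Delta=\min_{i\in\mathcal U}\ \min_{j\in\overline N^i_K}\Delta^i_j .
\]
If user $i$ selects the set $a^i(t)$ in round $t$, its weak regret is $R^i(T)=\E[\rho^i(T)]$, where
\[
\rho^i(T)=\sum_{t=1}^T\Big(\sum_{l\in N^i_K}\mu^i_l-\sum_{j\in a^i(t)}\mu^i_j\Big).
\]

Let $n^i_j(t)$ count the selections of $j$ by $i$ in rounds $1,\dots,t$. Let $r^i_j(t)$ be the corresponding sample mean, and let $n_j(t)=\sum_i n^i_j(t)$. Every round with $a^i(t)\ne N^i_K$ costs at least $\Delta$, so
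\begin{equation}\label{half}
\rho^i(t)<\frac{\Delta t}2\quad\Longrightarrow\quad
n^i_l(t)>\frac t2>n^i_j(t)\ \text{ for all good $l$ and bad $j$.}
\end{equation}

An \emph{index policy} selects in round $t+1$ the $K$ options with the largest indices $I^i_j(t)$, with any rule for ties. An untried option has index $+\infty$, so every option has been tried by time $N$. We abbreviate
\[
U^i_j(t;w)=r^i_j(t)+\sqrt{\frac{2\log t}{w\,n^i_j(t)}},\qquad w\ge1 .
\]
The case $w=1$ is the UCB index of \cite{ACF}. Logarithms are natural. A term ``const'' may depend on the instance and on fixed parameters, but not on $T$.

\section{Group learning with uniform preference}\label{uniform}

We begin with two lemmas that hold for any preferences. Fix $\epsilon>0$, define $\theta\in(0,1)$ by $4/(1-\theta)^2=4+\epsilon$, and set
\[
\eta=\theta\Delta/3,\qquad A=N/(2\eta^2).
\]
These numbers appear only in the analysis.

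The first lemma concerns the rewards alone. Let $L^i$ be the number of pairs $(j,s)$ with $\bar X^i_{j,s}>\mu^i_j+\eta$. Let $\tau^i_w$ be the least integer $t\ge1$ such that
\begin{equation}\label{tau}
\bar X^i_{j,s}+\sqrt{\frac{2\log t}{ws}}\ge\mu^i_j-\eta
\quad\text{for all $j\in\Omega$ and $s\ge1$.}
\end{equation}
The left side increases with $t$. Hence, under any index policy, $U^i_j(t;w)\ge\mu^i_j-\eta$ for all $t\ge\max(N,\tau^i_w)$.

\begin{lemma}\label{conc}
We have $\E[L^i]\le A$, and $P(\tau^i_w>t)\le A\,t^{-4/w}$ for all integers $t\ge1$. In particular, $\E[\tau^i_1]\le1+2A$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{appconc}.\end{IEEEproof}

The second lemma is deterministic. Call user $i$ \emph{optimistic from time $\sigma$} if $I^i_l(t)\ge\mu^i_l-2\eta$ for all good $l$ and all $t\ge\sigma$.

\begin{lemma}\label{count}
Fix a sample path of an index policy and an integer $\sigma\ge N$. Suppose that user $i$ is optimistic from time $\sigma$, and that $I^i_j(t)\le U^i_j(t;w)$ for all bad $j$ and all $t\ge\sigma$. Then for every $T\ge1$,
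\[
\rho^i(T)\le K\sigma+L^i+\frac{4+\epsilon}{w}\,H^i\log T .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{appcount}.\end{IEEEproof}

Since the lemma holds path by path, $\sigma$ may be random and need not be a stopping time.

\subsection{Uniform preference, full information (U\_FULL)}

In the U\_FULL algorithm of \cite{LL}, user $i$ converts the reward that user $k$ drew from option $j$ in round $m$ by multiplying it by the estimated distortion $r^i_j(m)/r^k_j(m)$. With $\hat r^i_j(t)$ the average of its own and all converted rewards, it uses
\begin{equation}\label{full}
\text{U\_FULL index:}\qquad \hat r^i_j(t)+\sqrt{\frac{2\log t}{n_j(t)}} .
\end{equation}
Theorem III.2 of \cite{LL} asserts that
\begin{equation}\label{claim}
R^i(T)\le\sum_{j\in\overline N^i_K}\Big\lceil\frac{8\log T}{M\Delta^i_j}\Big\rceil+\text{const}.
\end{equation}
However, a converted reward inherits the error in user $i$'s own sample mean. It shrinks the exploration bonus without correcting that error.

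\begin{proposition}\label{false}
For every $M\ge2$ there is an instance with $N=2$ and $K=1$, in which all users have the same means, such that the index \eqref{full} gives $\liminf_{T\to\infty}R^1(T)/T>0$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{appfalse}, which also treats the cap on borrowed samples that is mentioned in the appendix of \cite{LL}.\end{IEEEproof}

The index \eqref{full} explores least where the group plays most. The correction does the reverse. Call option $j$ \emph{popular} at time $t$ if $n^k_j(t)>t/2$ for some user $k$, and define
\begin{equation}\label{new}
\text{corrected index:}\qquad
I^i_j(t)=\begin{cases}
U^i_j(t;1)&\text{if $j$ is popular at time $t$,}\\
U^i_j(t;M)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Suppose that all users have the same good set and use the index \eqref{new}. Then for every user $i$, every $\epsilon>0$ and all $T\ge1$,
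\[
R^i(T)\le\sum_{j\in\overline N^i_K}\frac{(4+\epsilon)\log T}{M\Delta^i_j}+\text{const}.
\]
In particular, \eqref{claim} holds.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appmain}.\end{IEEEproof}

The factor $M$ comes from independence. The reduced bonus is too small for a given user with probability $O(t^{-4/M})$, and thus for all users at once with probability $O(t^{-4})$. One successful user is enough to make the good options popular. The index \eqref{new} does not read the other users' rewards, so it can also be run under partial information. We have not optimized the additive constant, and the one our proof gives grows exponentially with $M$.

\subsection{Uniform preference, partial information (U\_PART)}

Here we keep the algorithm of \cite{LL}. Given a weight $\alpha\ge0$, it uses
\begin{equation}\label{part}
\text{U\_PART index:}\qquad
I^i_j(t)=U^i_j(t;1)-\alpha\big(1-\beta^i_j(t)\big)\sqrt{\frac{\log t}t},
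\end{equation}
where $\beta^i_j(t)=n_j(t)/\sum_l n_l(t)$ is the group frequency of $j$. We need to know only that this number lies in $[0,1]$.

\begin{theorem}\label{partial}
Let user $i$ use \eqref{part} with any $\alpha\ge0$ and any history-dependent values $\beta^i_j(t)\in[0,1]$. Whatever the preferences and policies of the other users, for every $\epsilon>0$ and all $T\ge1$,
\[
R^i(T)\le\sum_{j\in\overline N^i_K}\frac{(4+\epsilon)\log T}{\Delta^i_j}+\text{const}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{apppart}.\end{IEEEproof}

This contains Theorem III.3 of \cite{LL}, which has the coefficient $6+\epsilon$ and whose proof assumes $\alpha<\sqrt2-\sqrt{3/2}$. It also covers $\alpha=0$, which is ordinary UCB. A drop in the coefficient from $8$ to $6+\epsilon$ is therefore not in itself evidence of a gain from the group.

\section{Group learning with diverse preferences}\label{diverse}

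Now the good set depends on the user's group, and group membership is unknown.

\subsection{Diverse preferences, full information (D\_FULL)}

The D\_FULL algorithm again uses \eqref{full}, and Theorem IV.2 of \cite{LL} again asserts \eqref{claim}. This time a change of index cannot rescue the statement.

\begin{proposition}\label{dfalse}
For every $M\ge3$ there is an instance with two groups on which D\_FULL has linear regret. For $M\ge17$, no algorithm satisfies \eqref{claim} on all instances with two groups.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{appdfalse}.\end{IEEEproof}

\subsection{Diverse preferences, partial information (D\_PART)}

The D\_PART algorithm assigns each user to the group whose good set has the largest overlap with that user's $K$ most frequent options. It then uses \eqref{part} with
\[
\beta^i_j(t)=\frac{\sum_k n^k_j(t)^{\omega^{i,k}}}{\sum_l\sum_k n^k_l(t)^{\omega^{i,k}}},
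\]
where the exponents $\omega^{i,k}$ depend on the assignment. The next result contains Theorems IV.3 and IV.4 of \cite{LL}.

\begin{theorem}
Under D\_PART every user satisfies the regret bound of Theorem~\ref{partial}. Moreover, a user is assigned to the wrong group at time $t\ge2$ with probability at most $C_1\log t/t$, for a constant $C_1$.
\end{theorem}
\begin{IEEEproof}
Since $\beta^i_j(t)\in[0,1]$, Theorem~\ref{partial} applies. By \eqref{half}, user $i$ is assigned correctly whenever $\rho^i(t)<\Delta t/2$. By Markov's inequality this fails with probability at most $2R^i(t)/(\Delta t)$.
\end{IEEEproof}

\section{Conclusion}\label{concl}

One tail estimate and one counting lemma give all the partial information theorems of \cite{LL}, with a smaller coefficient and for every weight $\alpha\ge0$. The full information theorems are false as stated. Under uniform preferences the same two lemmas recover the intended factor $1/M$ for a corrected index that uses shared decisions only. Under diverse preferences that factor is in general unattainable.

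\begin{thebibliography}{99}
\bibitem{LL} Y. Liu and M. Liu. Group learning and opinion diffusion in a broadcast network. arXiv:1309.3697, 2013.
\bibitem{LL2} Y. Liu and M. Liu. Crowd learning: Improving online decision making using crowdsourced data. In \emph{IJCAI}, pp.\ 317--323, 2017.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 6:4--22, 1985.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{K} B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In \emph{UAI}, 2014. arXiv:1403.5045.
\bibitem{WC} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \emph{NIPS}, 2017.
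\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{TP} M. S. Talebi and A. Proutiere. An optimal algorithm for stochastic matroid bandit optimization. In \emph{AAMAS}, 2016.
\bibitem{KJG} R. K. Kolla, K. Jagannathan, and A. Gopalan. Collaborative learning of stochastic bandits over a social network. arXiv:1602.08886, 2016.
\bibitem{Y} L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, and D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.
\bibitem{LDP} A. Lupu, A. Durand, and D. Precup. Leveraging observations in bandits: Between risks and benefits. In \emph{AAAI}, 2019.
\bibitem{SGS} A. Sankararaman, A. Ganesh, and S. Shakkottai. Social learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.
\bibitem{CSGS} R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. In \emph{AISTATS}, 2020.
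\bibitem{BHSS} K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. In \emph{NeurIPS}, 2023.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{conc}}\label{appconc}

Hoeffding's inequality \cite{H} states that the average of $s$ IID variables in $[0,1]$ exceeds its mean by $x\ge0$ or more with probability at most $e^{-2sx^2}$. The same holds for the lower tail. Hence
\[
\E[L^i]\le N\sum_{s\ge1}e^{-2s\eta^2}\le A.
\]
If $\tau^i_w>t$, then \eqref{tau} fails for some $(j,s)$. Since $(x+y)^2\ge x^2+y^2$ for $x,y\ge0$,
\[
P(\tau^i_w>t)\le N\sum_{s\ge1}e^{-2s\eta^2-(4/w)\log t}\le A\,t^{-4/w}.
\]
Summing over $t$ with $w=1$ gives $\E[\tau^i_1]\le1+2A$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{count}}\label{appcount}

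We drop the superscript $i$. The first $\sigma$ rounds cost at most $K\sigma$. In a later round $t+1\le T$, the user selects as many bad options as it omits good ones. Match them in any way. If the bad option $j$ is matched with the good option $l$, charge the loss $g=\mu_l-\mu_j\in[\Delta_j,1]$ to the pair $(j,s)$, where $s=n_j(t)\ge1$. These charges add up to the cost of the round. No pair is charged twice, because selecting $j$ increases its count.

The pairs with $\bar X_{j,s}>\mu_j+\eta$ receive at most $L$ in total. For any other charged pair, since $j$ was preferred to $l$,
\[
\mu_l-2\eta\le I_l(t)\le I_j(t)\le\mu_j+\eta+\sqrt{\frac{2\log T}{ws}} .
\]
As $3\eta=\theta\Delta\le\theta g$, this yields
\[
\Delta_j\le g\le\sqrt{B/s},\qquad\text{where } B=\frac{2\log T}{w(1-\theta)^2}.
\]
In particular $s\le B/\Delta_j^2$. Using $\sum_{1\le s\le x}s^{-1/2}\le2\sqrt x$, these charges to option $j$ total at most
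\[
\sum_{1\le s\le B/\Delta_j^2}\sqrt{B/s}\le\frac{2B}{\Delta_j}=\frac{(4+\epsilon)\log T}{w\Delta_j}.
\]
Summing over the bad options proves the lemma. \hfill$\blacksquare$

\section{Proof of Proposition \ref{false}}\label{appfalse}

Option 2 always pays $1/2$ to everyone. Option 1 always pays $5/8$ to users $2,\dots,M$, and pays user 1 either $1/4$ or $1$ with equal probability. All users thus have means $(5/8,1/2)$. Everyone tries option 1 in round 1 and option 2 in round 2, so all the distortion estimates in \eqref{full} are defined.

Consider first the \emph{unlucky run}, in which option 1 always pays user 1 the amount $1/4$. In this run user $k$ gets a constant $x^k_j$ from option $j$. Every reward converted by user $i$ equals $(x^i_j/x^k_j)x^k_j=x^i_j$, so its index is $x^i_j+\sqrt{2\log t/n_j(t)}$.

For $t\ge2$, a user $k\ge2$ selects option 2 in round $t+1$ only if the bonus of that option is at least $1/8$. This requires $n^k_2(t)\le128\log t$. Hence $n^k_2(t)\le1+128\log t$ for all $t\ge2$, and
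\begin{equation}\label{many}
n^k_1(t)\ge t-1-128\log t>32\log t\qquad(k\ge2,\ t\ge1200).
\end{equation}
User 1 selects option 1 only if its bonus is at least $1/4$, that is, only if $n_1(t)\le32\log t$. By \eqref{many}, it never does so after round $1200$.

With probability $2^{-1200}$, the rewards $X^1_{1,1},\dots,X^1_{1,1200}$ all equal $1/4$. On this event the actual run coincides forever with the unlucky run that breaks ties in the same way. Since $\rho^1\ge0$ on every path,
\[
R^1(T)\ge2^{-1200}\,(T-1200)/8 .
\]
This proves the proposition. On the same event the estimated distortion of user 1 relative to user 2 on option 1 stays at $2/5$, while its true value is $1$. So Lemma III.1 of \cite{LL} fails as well. \hfill$\blacksquare$

\emph{Capping the borrowed samples.} The proof in \cite{LL} adds an informal assumption that a user borrows no more samples, in order of magnitude, than it has itself. Suppose accordingly that user $i$ takes only $\min(n^i_j(t),n^k_j(t))$ samples from user $k$, and that \eqref{full} counts only the samples used. The theorem still fails.

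Indeed, \eqref{many} remains valid in the unlucky run, because it used only user $k$'s own count. User 1 uses at least $M\min_{k\in\mathcal U}n^k_1(t)$ samples of option 1. For $t\ge1200$ it therefore selects option 1 only if $n^1_1(t)\le32\log t/M$. Up to time $T$ it does so at most $s_T=1200+\lfloor32\log T/M\rfloor$ times. As above, $R^1(T)\ge2^{-s_T}(T-s_T)/8$. This is of order $T^{1-(32\log2)/M}$, a positive power of $T$ when $M\ge23$.

\section{Proof of Theorem \ref{main}}\label{appmain}

Let $L=\sum_iL^i$ and
\[
\sigma_1=\max\Big\{N,\ \max_i\tau^i_1,\ \min_k\tau^k_M\Big\}.
\]
Each $\tau^k_M$ is a function of user $k$'s reward array alone, so these times are independent. Lemma~\ref{conc} gives $P(\min_k\tau^k_M>t)\le A^Mt^{-4}$, and it follows that $\sigma_1$ and $L$ have finite means.

The index \eqref{new} always lies between $U^i_j(t;M)$ and $U^i_j(t;1)$. Choose a deterministic integer $t_1\ge1$ such that $(4+\epsilon)H^i\log t<\Delta t/4$ for all $i$ and all $t\ge t_1$. Put
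\[
F(\sigma)=t_1+\lceil4(K\sigma+L)/\Delta\rceil\ge\sigma .
\]
Lemma~\ref{count} with $w=1$, followed by \eqref{half}, shows:
\begin{quote}
$(*)$ If user $i$ is optimistic from time $\sigma\ge N$, then $n^i_l(t)>t/2>n^i_j(t)$ for all good $l$, all bad $j$ and all $t\ge F(\sigma)$.
\end{quote}

A user who attains $\min_k\tau^k_M$ is optimistic from time $\sigma_1$. By $(*)$, every good option is popular from time $\sigma_2=F(\sigma_1)$ on.

From then on every user $i$ gives each good option $l$ the index $U^i_l(t;1)$. Since $\sigma_2\ge\tau^i_1$, every user is optimistic from time $\sigma_2$. By $(*)$, no bad option is popular from time $\sigma_3=F(\sigma_2)$ on.

Lemma~\ref{count} now applies to every user with $\sigma=\sigma_3$ and $w=M$:
\[
\rho^i(T)\le K\sigma_3+L^i+\frac{4+\epsilon}M\,H^i\log T .
\]
The time $\sigma_3$ is bounded by an affine function of $\sigma_1$ and $L$, so it has finite mean. Taking expectations completes the proof. \hfill$\blacksquare$

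\section{Proof of Theorem \ref{partial}}\label{apppart}

Choose an integer $t_\alpha\ge N$ such that $\alpha\sqrt{\log t/t}\le\eta$ for all $t\ge t_\alpha$. For such $t$,
\[
U^i_j(t;1)-\eta\le I^i_j(t)\le U^i_j(t;1).
\]
Thus Lemma~\ref{count} applies with $w=1$ and $\sigma=\max(t_\alpha,\tau^i_1)$. Taking expectations and using Lemma~\ref{conc},
\[
R^i(T)\le(4+\epsilon)H^i\log T+K(t_\alpha+1+2A)+A .
\]
This is the stated bound. \hfill$\blacksquare$

\section{Proof of Proposition \ref{dfalse}}\label{appdfalse}

For the first claim, take the instance of Appendix~\ref{appfalse} and give user 3 the constant rewards $(1/2,5/8)$. There are now two groups. Inequality \eqref{many} still holds for $k=2$, which is all that the proof of linear regret requires.

For the second claim we use the lower bound of Lai and Robbins \cite{LR}. Suppose a single-user policy for two Bernoulli options has regret $o(T^a)$ for every $a>0$ and all means $p_1,p_2\in(0,1)$. Then, whenever $p_1>p_2$,
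\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{p_1-p_2}{\mathrm{kl}(p_2,p_1)},
\qquad
\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]

Let $N=2$ and $K=1$. Give users $2,\dots,M$ fixed positive constant rewards, with both preferences represented, and give user 1 Bernoulli rewards with means $p_1,p_2$. User 1 can simulate all the others, so any algorithm for the network defines a single-user policy. If \eqref{claim} holds whenever $p_1\ne p_2$, this policy meets the hypothesis above, since its regret is zero when $p_1=p_2$. Taking $p_1=1/2$ and $p_2=1/2-d$ gives
\[
\frac8M\ge\frac{d^2}{\mathrm{kl}(1/2-d,\,1/2)} .
\]
The right side tends to $1/2$ as $d\to0$. Hence $M\le16$. \hfill$\blacksquare$

\end{document}
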